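\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathsf H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathbf d}
\newcommand{\rr}{\mathfrak r}
\newcommand{\db}{\triangle b}
\newcommand{\dH}{\triangle H}

\title[The $1/N$ correction in mean-field control]{The $1/N$ correction and the optimal fluctuations in mean-field control with possibly singular Hamiltonian}
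\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $N$-particle approximation of a mean-field control problem on the torus with additive Brownian noise, controlled drift, and an interaction which enters through a $C^2$, possibly nonconvex, cost. The control set is any compact set, and the Hamiltonian may be flat. We assume that the mean-field cost grows quadratically away from its minimum and that the optimal flow of laws is unique. We prove that, up to $o(1/N)$, the two optimal values differ by $1/N$ times the value of an explicit, $N$-dependent control problem with Gaussian noise. Under a further condition, which covers totally singular, regular and transversal bang-bang optimal controls, this coefficient converges. Its limit is the value of a linear-quadratic problem in which the singular directions act as cost-free controls with values in cones. If moreover the interaction cost is uniformly convex, or the cones are subspaces, the fluctuations of the optimally controlled particles converge. Their limit can be non-Gaussian, and it can be zero. The main tool is a range theorem for empirical vector measures which holds uniformly over all controls.
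\end{abstract}

\maketitle

\section{Introduction}

Let $\T=(\R/2\pi\mathbb Z)^n$. The mean-field control problem of this paper has the state equation
\begin{equation}\label{state}
dX_t=b(t,X_t,v_t)\,dt+dB_t,\qquad P_{X_0}=\mu_0,
\end{equation}
on $\T$, and the cost functional
\begin{equation}\label{cost}
J(v)=\E\int_0^T h(t,X_t,v_t)\,dt+\int_{[0,T]}F\big(s,\E\phi(X_s)\big)\,\lambda(ds).
\end{equation}
The function $\phi$ takes values in a Hilbert space. It may list finitely many moments or, with $\phi(x)=\delta_x$ in a negative Sobolev space, encode the whole law. Lebesgue measure $\lambda$ gives a running cost, and $\lambda=\delta_T$ a terminal cost.

The problem stands for that of a planner who observes and steers $N$ particles. Each particle $X^i$ solves \eqref{state} with its own control $v^i$, the initial points and the Brownian motions being independent. With $\mu^N_t=\frac1N\sum_i\delta_{X^i_t}$, the planner minimizes
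\begin{equation}\label{costN}
J^N(v^1,\dots,v^N)=\E\Big\{\frac1N\sum_{i=1}^N\int_0^Th(t,X^i_t,v^i_t)\,dt+\int_{[0,T]}F\big(s,\mu^N_s(\phi)\big)\,\lambda(ds)\Big\}.
\end{equation}
We denote the infima of $J$ and $J^N$ by $\cV$ and $\cV^N$.

Lacker \cite{La} proved in great generality that $\cV^N\to\cV$. Global algebraic rates were obtained by Cardaliaguet et al.\ \cite{CDJS}, Daudin, Delarue and Jackson \cite{DDJ}, Cecchin et al.\ \cite{CDJM} and Munoz \cite{Mu}. Germain, Pham and Warin \cite{GPW} proved the rate $1/N$ when the value function is smooth. Cardaliaguet et al.\ \cite{CJMS} proved it for nonconvex costs and smooth, strictly convex Hamiltonians in the region of strong regularity, in analogy with the small noise theory of Fleming \cite{Fl}. For mean field games with a smooth master equation, Delarue, Lacker and Ramanan \cite{DLR} showed that the fluctuations are Gaussian.

The results at order $1/N$ rest on the regularity of the value function or of the optimal feedback. The next example shows the difficulty which arises when the Hamiltonian does not determine the control.

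\begin{exmp}\label{ex}
Let $n=1$, let $\mu_0$ be uniform, and take
\[
dX_t=-v_t\sin X_t\,dt+dB_t,\quad v_t\in U=\{0,1\},\qquad J(v)=(\E\cos X_T)^2 .
\]
The control $u\equiv0$ is optimal and $\cV=0$. The adjoint variable vanishes, so the Hamiltonian is identically zero on $U$. If all the particles use $u$, the cost is $1/(2N)$, and $\sqrt N\mu^N_T(\cos)$ converges in law to a centered normal variable $G$ of variance $1/2$. The maximum principle gives no feedback with which to react to this fluctuation. We shall prove that $N\cV^N\to1/4$, and that under optimal controls $\sqrt N\mu^N_T(\cos)$ converges in law to $\max(G,0)$.
\end{exmp}

\begin{definition}
Let $p(t,x)$ be the adjoint variable of an optimal feedback $u$ (see Section 3), and let $V(t,x)$ be the set of minimizers of $v\mapsto p(t,x)\cdot b(t,x,v)+h(t,x,v)$. We call $u$ \emph{singular} at $(t,x)$ if $V(t,x)$ contains controls with different drifts. We call it \emph{totally singular} if $V(t,x)$ is the whole control set for a.e.\ $(t,x)$.
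\end{definition}

For singular controls, second-order necessary conditions were developed by Gabasov and Kirillova \cite{GK} for ordinary differential equations, and by Tang \cite{Ta} and Zhang and Zhang \cite{ZZ} for diffusions. Guo and Xiong \cite{GX} studied mean-field systems, combining a second-order expansion of the cost with the range theorem for vector measures. Their paper is our starting point, although we use none of its results. We ask what the second variation at a possibly singular optimum says about the finite population which the model represents.

Theorem \ref{main1} reduces the term of order $1/N$ in $\cV^N$ to a control problem with Gaussian noise. It requires a nondegenerate mean-field minimum (Hypothesis \ref{H2}), but no regularity or strict convexity of the Hamiltonian and no convexity of $F$. Under the additional Hypothesis \ref{H3}, which always holds for totally singular controls, Theorem \ref{main2} identifies the limit of $N(\cV^N-\cV)$. A control which is singular in the above sense leads to a problem which is singular in the other customary sense, that of the monotone follower problem \cite{BC,KS}. Our dynamics are more special than those of \cite{GX}: the noise is additive and nondegenerate, and the law enters only through the cost.

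The idea of a diffusion control problem at the fluctuation scale is not new. It appears in Harrison's heavy traffic theory \cite{Ha}, where it also produces controls of bounded variation, in Budhiraja and Friedlander \cite{BF} for finite state systems, and in Yan, Wang and Ying \cite{YWY} for degenerate restless bandits in discrete time. The new ingredient here is Lemma \ref{range}. After a dilation by $1+\eta$, it compares the actions available to the particles with those available to the limit population, with errors $\eta N^{-1/2}$ in the state and $\eta N^{-1}$ in the cost. For independent samples, such estimates belong to the theory of relative deviations \cite{Va} and of the approximation of zonoids \cite{BLM}. Our particles can be correlated by an arbitrary control.

Section 2 collects standard tools. Section 3 contains the hypotheses and the main results. The range theorem is proved in Section 4, and the lower and upper expansions of the cost in Section 5. In Section 6 we prove the main results and return to Example \ref{ex}.

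\section{Preliminaries}

We write $\nu(f)=\int f\,d\nu$. The $1$-Wasserstein distance on $\T$ is $\dd$, and $\gamma_t$ is the transition density of Brownian motion on $\T$. All drifts are bounded by a fixed constant $\kappa$, and all Hilbert spaces are real and separable.

\begin{lemma}\label{kernel}
Let $dX_t=\beta_t\,dt+dB_t$ with $\beta$ progressively measurable and $|\beta|\le\kappa$. Then $X_t$ has a density $\rho_t$ for $t>0$.
\begin{enumerate}
\item[(i)] If $X_0=x$, then $|\rho_t-\gamma_t(\cdot-x)|\le C\sqrt t\,\gamma_{2t}(\cdot-x)$.
\item[(ii)] For a fixed continuous initial density $\rho_0>0$, these densities form a precompact subset of $C([0,T]\times\T)$. If $\beta_t=\beta(t,X_t)$, then $\inf\rho>0$, and $\rho$ is the only measure-valued solution of its Fokker--Planck equation.
\item[(iii)] For bounded Borel $\beta(t,x)$ and $j(t,x)$, the equation
$\partial_t\varrho=\frac12\Delta_x\varrho-\operatorname{div}(\beta\varrho+j)$, $\varrho_0=0$,
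has a unique bounded solution, and $\|\varrho\|_\infty\le C\|j\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
By It\^o's formula, $\rho_t=\gamma_t*\rho_0-\int_0^t\nabla\gamma_{t-r}*j_r\,dr$ as measures, with $|j_r|\le\kappa\rho_r$. Since $\gamma_r+\sqrt r|\nabla\gamma_r|\le C\gamma_{2r}$, iteration gives $\rho_t\le C\gamma_{2t}*\rho_0$. Substituting this bound in the integral gives (i). When $j$ is bounded the integral is uniformly H\"older continuous, which gives precompactness. The lower bound is Aronson's \cite{Ar}. Uniqueness and (iii) follow from the same integral equation by Picard iteration.
\end{proof}

The next lemma follows from the backward integral equation, the bound $\|\nabla\gamma_r*f\|_{C^{1/2}}\le Cr^{-3/4}\|f\|_\infty$, and the It\^o--Krylov formula \cite[Section 2.10]{Kr} applied to each coordinate.

\begin{lemma}\label{backward}
Let $\E_{t,x}$ refer to the diffusion with Borel drift $\beta(t,x)$, $|\beta|\le\kappa$. Let $\psi(x)$ be $C^2$ and $k(t,x)$ be bounded and Borel, both with values in a Hilbert space. Put
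$w(t,x)=\E_{t,x}[\psi(X_s)+\int_t^sk(r,X_r)dr]$. Then $\nabla w(t,\cdot)$ is bounded in $C^{1/2}$, uniformly in $t\le s\le T$. For every process $X$ as in Lemma \ref{kernel}, whatever its drift,
\[
\psi(X_s)+\int_0^sk(t,X_t)\,dt=w(0,X_0)+\int_0^s\nabla w(t,X_t)\big(dX_t-\beta(t,X_t)\,dt\big).
\]
\end{lemma}

The following entropy bound is of a known type \cite{CS}. We include a short proof.

\begin{lemma}\label{entropy}
Fix $q\in(2n/(n+1),2)$. Let $Z(x):\R^n\to\HH$ be linear maps into a Hilbert space, bounded and $\frac12$-H\"older in $x\in\T$. For $r\le1$, the unit ball of $\HH$ has an $r$-net with at most $\exp(Cr^{-q})$ points for the seminorm $\sup_x|Z(x)^*g|$. The constant depends only on $n$, $q$ and the H\"older norm.
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto the span of the ranges of $Z(x)$ for $x$ in a $\theta$-net of $\T$. Its rank is at most $C\theta^{-n}$, so the components $\Pi g$ have entropy at most $C\theta^{-n}\log(2/r)$. Moreover $\|(1-\Pi)Z(x)\|\le C\theta^{1/2}$. For the components $(1-\Pi)g$ we may restrict $x$ to a $cr^2$-net, with an error at most $r/4$. The dual Sudakov inequality \cite[Section 3.3]{LT} bounds the $r$-entropy of a Euclidean unit ball in a seminorm by $Cr^{-2}(\E\|\chi\|)^2$, where $\chi$ is a standard Gaussian vector. Here this is at most $C\theta r^{-2}\log(2/r)$. Take $\theta=r^{2/(n+1)}$.
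\end{proof}

We shall couple martingales as follows. Let $M_t:\R^k\to\HH$ be bounded and progressively measurable, with polar decomposition $M_t=(M_tM_t^*)^{1/2}O_t$. A Brownian motion $B$ in $\R^k$ determines a cylindrical Wiener process $W$ on $\HH$, and conversely, through
\begin{equation}\label{couple}
dW=O_t\,dB+(I-O_tO_t^*)\,dW'\qquad\text{or}\qquad dB=O_t^*\,dW+(I-O_t^*O_t)\,dB',
\end{equation}
where $W'$ and $B'$ are independent auxiliary noises. In both cases $M\,dB=(MM^*)^{1/2}dW$. For nonnegative trace class operators $\Sigma_t$, the Powers--St\o rmer inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{HS}^2\le\|\Sigma-\Sigma'\|_{\rm tr}$ \cite{PS} then gives
\begin{equation}\label{PS}
\E\Big|\int_0^TM_t\,dB_t-\int_0^T\Sigma_t^{1/2}dW_t\Big|^2\le\E\int_0^T\|M_tM_t^*-\Sigma_t\|_{\rm tr}\,dt .
\end{equation}

Controls will often be selected by minimizing, over a compact metric space, a function which is continuous in the control and measurable in the parameters. Such selections can be made measurably, and we do so without comment.

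\section{Formulation of the fluctuation problem and the main results}

\begin{hypothesis}\label{H1}
(1) $U$ is a compact metric space, $b$ and $h$ are continuous on $[0,T]\times\T\times U$, and $b$ is Lipschitz in $x$, uniformly in $(t,v)$.

(2) $\mu_0$ has a continuous, strictly positive density.

(3) $\HH_0$ is a Hilbert space, $\phi\in C^2(\T;\HH_0)$, and $\lambda$ is a finite measure on $[0,T]$.

(4) $F:[0,T]\times\HH_0\to\R$ is Borel and $C^2$ in the second variable. On bounded sets, uniformly in time, $F$, $DF$, $D^2F$ are bounded and $D^2F$ is uniformly continuous.
\end{hypothesis}

Controls are progressively measurable processes on arbitrary filtered spaces. They may be relaxed, that is, take values in $\bar U=\mathcal P(U)$, to which $b$ and $h$ are extended by integration. By the chattering lemma, $\cV$ and $\cV^N$ are the same as for $U$-valued controls \cite{ENJ,La}. We regard $V(t,x)$ as a subset of $\bar U$. A \emph{feedback} is a Borel map $[0,T]\times\T\to\bar U$. An optimal feedback exists, by compactness and Markovian projection \cite{La}. We fix one, $u$, and denote its flow of laws by $\mu_t=\rho_t\,dx$.

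Put $\HH=L^2(\lambda;\HH_0)$. For a control $v$ let $m^v=(\E\phi(X_s))_s\in\HH$, and write $m=m^u$.

\begin{hypothesis}\label{H2}
(1) There is $c>0$ such that $J(v)\ge\cV+c|m^v-m|^2$ for all $v$.

(2) Every optimal feedback has the flow of laws $(\mu_t)$.
\end{hypothesis}

Condition (1) holds if $F(s,\cdot)$ is uniformly convex, uniformly in $s$, by \eqref{exact} and \eqref{smp} below. It implies (2) if $\nu(\phi)$ determines $\nu$ and $\lambda$ has full support. The optimal control need not be unique.

We introduce some abbreviations. Let $\beta(t,x)=b(t,x,u(t,x))$, let $\E_{t,x}$ refer to this drift, and put $\db(t,x;v)=b(t,x,v)-\beta(t,x)$. Define $\xi(x)\in\HH$ and $Z_t(x):\R^n\to\HH$ by
\[
\xi(x)(s)=\E_{0,x}\phi(X_s),\qquad Z_t(x)(s)=1_{\{t<s\}}\nabla_x\E_{t,x}\phi(X_s).
\]
By Lemma \ref{backward}, $Z_t$ is bounded in $C^{1/2}$ uniformly in $t$, and under any control
\begin{equation}\label{rep}
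(\phi(X_s))_s=\xi(X_0)+\int_0^TZ_t(X_t)\big(dB_t+\db(t,X_t;v_t)\,dt\big).
\end{equation}
With $f=(DF(s,m_s))_s\in\HH$, the adjoint variable and the increment of the Hamiltonian are
\begin{gather*}
p(t,x)=Z_t(x)^*f+\nabla_x\E_{t,x}\int_t^Th(r,X_r,u(r,X_r))\,dr,\\
\dH(t,x;v)=p(t,x)\cdot\db(t,x;v)+h(t,x,v)-h(t,x,u(t,x)).
\end{gather*}
Finally, put
\begin{gather*}
Q(y)=\int D^2F(s,m_s)(y_s,y_s)\,\lambda(ds),\\
\rr(y)=\int\big[F(s,m_s+y_s)-F(s,m_s)\big]\lambda(ds)-\langle f,y\rangle .
\end{gather*}
For uniformly bounded $y$ there is a bounded modulus of continuity $\omega$ with
\begin{equation}\label{taylor}
|\rr(y)-\tfrac12Q(y)|\le\omega\big(\sup\nolimits_s|y_s|\big)\,|y|^2 .
\end{equation}
Applying Lemma \ref{backward} to $h(t,x,u(t,x))$ and using \eqref{rep}, we obtain the exact formula
\begin{equation}\label{exact}
J(v)-\cV=\E\int_0^T\dH(t,X_t;v_t)\,dt+\rr(m^v-m).
\end{equation}
Insert the feedback $u+\theta(v-u)$, divide by $\theta$ and let $\theta\downarrow0$. Since $\rho>0$, this gives the first-order maximum principle
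\begin{equation}\label{smp}
\dH(t,x;v)\ge0\quad\text{for all }v\in\bar U
\end{equation}
for a.e.\ $(t,x)$. After changing $u$ on a null set, \eqref{smp} holds everywhere. Then $\dH$ is the Hamiltonian minus its minimum, so it is continuous in $(x,v)$.

\subsection*{The Gaussian problem}
Let $\Gamma$ be the covariance operator of $\xi(X_0)$, and let $\Sigma_t=\mu_t(Z_tZ_t^*)$. Consider any filtered space with a cylindrical Wiener process $W$ on $\HH$ and a centered Gaussian vector $G_0$ of covariance $\Gamma$, known at time $0$. Set
\[
G_t=G_0+\int_0^t\Sigma_r^{1/2}dW_r .
\]
Let $\mathcal Y$ be the compact metric space of Young measures, that is, of measurable maps $\T\to\bar U$. A control is now a progressively measurable $\mathcal Y$-valued process $v$. Thus it is a feedback which may react to the noise. For $\ep>0$ put
\begin{equation}\label{al}
a_t=\ep^{-1}\!\int Z_t(x)\db(t,x;v_t(x))\,\mu_t(dx),\qquad
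l_t=\ep^{-2}\!\int\dH(t,x;v_t(x))\,\mu_t(dx),
\end{equation}
and let $A=\int_0^Ta_t\,dt$, $\Lambda=\int_0^Tl_t\,dt$ and $Y(v)=G_T+A$. Note that $\mu_t$ does not depend on $v$. Problem $(P_\ep)$ is
\[
c(\ep)=\inf\big\{\cJ_\ep(v):\ |A|\le\ep^{-1/2}\text{ a.s.}\big\},\qquad
\cJ_\ep(v)=\E\big[\Lambda+\tfrac12Q(Y(v))\big],
\]
where the infimum is also over the filtered spaces. The constraint only localizes the problem, since $Q$ may be indefinite.

We denote the fluctuation of the particle system by
\[
Y^N=\sqrt N\big(\mu^N_s(\phi)-\mu_s(\phi)\big)_s\in\HH .
\]
A sequence of particle controls is \emph{asymptotically optimal} if $J^N=\cV^N+o(1/N)$.

\begin{theorem}\label{main1}
Let Hypotheses \ref{H1} and \ref{H2} hold. Then $c(\ep)$ stays bounded as $\ep\to0$, and
\[
\cV^N=\cV+\frac{c(N^{-1/2})}{N}+o\Big(\frac1N\Big).
\]
For every asymptotically optimal sequence there are, on extensions of the probability spaces, controls $v^N$ of $(P_\ep)$, $\ep=N^{-1/2}$, such that $\cJ_\ep(v^N)-c(\ep)\to0$ and $\E|Y^N-Y(v^N)|^2\to0$.
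\end{theorem}

In this generality $N(\cV^N-\cV)$ need not converge (Remark \ref{noconv}). The next hypothesis gives convergence.

\begin{hypothesis}\label{H3}
There is a Borel set $S\subset[0,T]\times\T$, with sections $S_t$, such that:

(1) On $S$, $\operatorname{dist}\big(b(t,x,v),\,b(t,x,V(t,x))\big)\le C\,\dH(t,x;v)$ for all $v\in U$.

(2) There are uniformly bounded, strongly measurable operators $R_t$ on $\HH$ such that
\[
\mathcal H_\ep(t,g)=\ep^{-2}\int_{\T\setminus S_t}\max_{v\in U}\big[-\ep\langle g,Z_t(x)\db(t,x;v)\rangle-\dH(t,x;v)\big]\mu_t(dx)
\]
satisfies $\int_0^T\sup_{|g|\le M}|\mathcal H_\ep(t,g)-\frac12|R_t^*g|^2|\,dt\to0$ as $\ep\to0$, for every $M$.
\end{hypothesis}

\begin{remark}\label{cases}
Hypothesis \ref{H3} holds in each of the following cases.

(a) \emph{Singular controls.} If $u$ is totally singular, take $S=\{V(t,x)=\bar U\}$ and $R=0$. More generally, if the nonzero values of $\dH$ on $[0,T]\times\T\times U$ are bounded away from zero, take $S=[0,T]\times\T$ and $R=0$.

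(b) \emph{Regular controls.} Suppose that $H_*(t,x,p)=\min_v(p\cdot b+h)$ is $C^2$ in $p$, with $\partial_p^2H_*$ bounded on bounded sets. Take $S=\emptyset$. By Taylor's formula,
$R_tR_t^*=-\mu_t\big(Z_t\,\partial^2_pH_*(t,\cdot,p(t,\cdot))Z_t^*\big)$.

(c) \emph{Transversal bang-bang controls.} Let $U=\{-1,1\}$, $b=b_0+vb_1$ and $h=h_0+vh_1$. Suppose that the switching functions $\sigma_t=(p\cdot b_1+h_1)(t,\cdot)$ are precompact in $C^1$ and satisfy $|\sigma_t|+|\nabla\sigma_t|\ge c>0$. Take $S=\emptyset$. The coarea formula and the identity $\int_\R(|s+w|-|s|-w\operatorname{sgn}s)\,ds=w^2$ give
\[
\tfrac12|R_t^*g|^2=\int_{\{\sigma_t=0\}}\frac{\langle g,Z_tb_1\rangle^2}{|\nabla\sigma_t|}\,\rho_t\,d\mathrm{vol}_{n-1}.
\]
\end{remark}

Let $K_t$ be the closed cone generated by the compact convex set
\[
\cA^0_t=\Big\{\int_{S_t}Z_t(x)\db(t,x;v(x))\,\mu_t(dx):\ v\in\mathcal Y,\ v(x)\in V(t,x)\text{ a.e.}\Big\}\ni0 .
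\]
The limit problem $(P_0)$ is
\begin{equation}\label{P0}
c_0=\inf\ \frac12\E\Big[\int_0^T|w_t|^2dt+Q(Y)\Big],\qquad Y=G_T+\int_0^T(R_tw_t+a_t)\,dt,\quad a_t\in K_t,
\end{equation}
over square integrable, progressively measurable $\HH$-valued processes $w$ and $a$. The control $a$ has no running cost and no bound on its size.

\begin{theorem}\label{main2}
Let Hypotheses \ref{H1}, \ref{H2} and \ref{H3} hold.
\begin{enumerate}
\item[(i)] $N(\cV^N-\cV)\to c_0$.
\item[(ii)] Suppose that $Q(y)\ge c|y|^2$ on $\HH$ for some $c>0$, or that $K_t$ is a subspace for a.e.\ $t$. Then the states of all minimizing sequences of $(P_0)$ converge in $L^2$ to the same functional $Y^*$ of $(G_0,W)$. For every asymptotically optimal sequence, the law of $Y^N$ converges to that of $Y^*$ in the $2$-Wasserstein distance on $\HH$.
\item[(iii)] If $K_t$ is a subspace for a.e.\ $t$, then $Y^*$ is a centered, possibly degenerate, Gaussian vector, and
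\[
c_0=\frac12\operatorname{tr}(Q_0\Gamma)+\frac12\int_0^T\operatorname{tr}(Q_t\Sigma_t)\,dt .
\]
Here $Q_t(y)=\inf\{\int_t^T|w_r|^2dr+Q(y+\int_t^T(R_rw_r+a_r)dr)\}$, over deterministic square integrable $w$ and $a$ with $a_r\in K_r$.
\end{enumerate}
\end{theorem}

In cases (b) and (c) we have $K_t=\{0\}$, so Theorem \ref{main2} is a central limit theorem which does not need $F$ to be convex.

\section{Quantitative analysis of the controlled empirical measure}

From now on Hypotheses \ref{H1} and \ref{H2} hold, and $\ep=N^{-1/2}$ whenever particles are present. A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$, uniformly over the particle controls. Put
\begin{gather*}
a^N_t=\ep\sum_iZ_t(X^i_t)\db(t,X^i_t;v^i_t),\qquad l^N_t=\sum_i\dH(t,X^i_t;v^i_t),\\
G^N=\ep\sum_i\Big(\xi(X^i_0)-m+\int_0^TZ_t(X^i_t)\,dB^i_t\Big).
\end{gather*}
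The first two quantities are \eqref{al} with $\mu^N_t$ in place of $\mu_t$. Let $A^N$ and $\Lambda^N$ be their time integrals. The computation leading to \eqref{rep} and \eqref{exact}, applied to each particle, gives
\begin{equation}\label{exactN}
Y^N=G^N+A^N,\qquad N(J^N-\cV)=\E\,\cC^N,\qquad \cC^N:=\Lambda^N+N\rr(\ep Y^N).
\end{equation}
All moments of $G^N$ are bounded, uniformly in $N$ and in the controls. Finally, let
\[
\tau_\delta=\inf\{t\le T:\dd(\mu^N_t,\mu_t)\ge\delta\},\qquad\inf\emptyset=\infty .
\]

The first lemma says that before $\tau_\delta$ the particles obey almost the same deviation bounds as an independent sample from $\mu_t$.

\begin{lemma}\label{chernoff}
For each $\zeta\in(0,\frac12)$ there is $\delta>0$ such that, for all $N$, all controls, all $t\le T$, all $r>0$ and all Borel $k:\T\to[-r,r]$,
\[
P\big(t\le\tau_\delta,\ |\mu^N_t(k)-\mu_t(k)|>3\zeta\mu_t(|k|)+\zeta\ep\big)\le2\exp\big(-\zeta^2/(\ep r)\big).
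\]
\end{lemma}

\begin{proof}
Let $f$ be smooth, and let $w>0$ be the classical solution of
\[
\partial_sw+\tfrac12\Delta_xw+\kappa|\nabla w|=0,\qquad w(t,\cdot)=e^f .
\]
Since the $B^i$ are independent, $\prod_iw(s,X^i_s)$ is a supermartingale under every control. Moreover, $w(s,x)$ is the expectation of $e^{f(X_t)}$ for one particular drift bounded by $\kappa$. Hence Lemma \ref{kernel}(i) gives, with $\theta=t-s$,
\begin{equation}\label{prod}
\E\big[e^{N\mu^N_t(f)}\,\big|\,\mathcal F_s\big]\le\prod_i\Big(1+\gamma_\theta*(e^f-1)+C\sqrt\theta\,\gamma_{2\theta}*|e^f-1|\Big)(X^i_s).
\end{equation}
Each $X^i_t$ has a density, so \eqref{prod} extends to bounded Borel $f$.

The density $\rho$ is uniformly continuous and bounded below. We can therefore choose first $\theta$ and then $\delta$ such that, for $t\ge\theta$ and $s=t-\theta$,
\[
|\gamma_\theta*\nu-\rho_t|+C\sqrt\theta\,\gamma_{2\theta}*\nu\le\zeta\rho_t\qquad\text{whenever }\dd(\nu,\mu_s)\le\delta .
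\]
We apply this to $\nu=\mu^N_s$ and use $1+x\le e^x$ in \eqref{prod}. For $t<\theta$ we take $s=0$ in \eqref{prod} and integrate over the independent initial points. This replaces $\nu$ by $\mu_0$ and $\theta$ by $t$, and the same bound holds if $\theta$ was chosen small. In both cases
\[
\E\big[1_{\{t\le\tau_\delta\}}e^{N\mu^N_t(f)}\big]\le\exp\big\{N\mu_t(e^f-1)+\zeta N\mu_t(|e^f-1|)\big\}.
\]
If $|f|\le\zeta$, the exponent is at most $N\mu_t(f)+3\zeta N\mu_t(|f|)$. Take $f=\pm\zeta k/r$ and apply Markov's inequality.
\end{proof}

For a probability measure $\nu$ on $\T$, let $\cA_t(\nu)\subset\HH\times\R_+$ be the set of pairs $(a_t,l_t)$ given by \eqref{al}, with $\nu$ in place of $\mu_t$, as $v_t$ runs over the Borel maps $\T\to\bar U$. It is compact and convex, and contains $0$. The set $\cA_t(\mu^N_t)$ consists of the pairs $(a^N_t,l^N_t)$ available to the planner. Put $D_\eta=\{(a,l):|a|\le\eta,\ l\ge-\eta\}$.

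\begin{lemma}[Range theorem]\label{range}
For each $\eta\in(0,1)$ there is $\delta>0$ such that w.o.p.\ the inclusions
\begin{equation}\label{incl}
\cA_t(\mu^N_t)\subset(1+\eta)\cA_t(\mu_t)+D_\eta,\qquad \cA_t(\mu_t)\subset(1+\eta)\cA_t(\mu^N_t)+D_\eta
\end{equation}
hold for all $t\le\tau_\delta\wedge T$ outside a set of Lebesgue measure at most $N^{-2}$. The same $\delta$ works if $Z_t$ is replaced by any measurable family of maps into a Hilbert space which is bounded in $C^{1/2}$.
\end{lemma}

\begin{proof}
Fix $t$. For $|g|\le1$ and $0\le s\le1$ put
\[
k_{g,s}(x)=\max_{v\in\bar U}\big[-\langle g,Z_t(x)\db(t,x;v)\rangle-s\ep^{-1}\dH(t,x;v)\big].
\]
The choice $v=u(t,x)$ and \eqref{smp} show that $0\le k_{g,s}\le C$. Also
\[
\max_{(a,l)\in\cA_t(\nu)}\big(-\langle g,a\rangle-sl\big)=\ep^{-1}\nu(k_{g,s}).
\]
The right-hand sides of \eqref{incl} are closed and convex. A linear form $-\langle g,a\rangle-sl$ which is bounded above on one of them has $s\ge0$, and we may normalize it by $|g|+s=1$. Its supremum on $D_\eta$ is then $\eta$. By the separation theorem, \eqref{incl} follows if every $k=k_{g,s}$ satisfies
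\begin{equation}\label{rel}
|\mu^N_t(k)-\mu_t(k)|\le\tfrac\eta4\big(\mu_t(k)+\ep\big).
\end{equation}

We have $\|k_{g,s}-k_{g',s'}\|_\infty\le2\kappa\sup_x|Z_t(x)^*(g-g')|+C|s-s'|/\ep$. By Lemma \ref{entropy}, these functions have a uniform $r$-net with at most $\exp(Cr^{-q}+C\log N)$ elements, where $1<q<2$. Fix an integer $M$ with $q(1+1/M)<2$, and put $r_j=\ep^{j/M}$ for $0\le j\le M+1$. Given $k$, let $k_0=0$. For $j\ge1$ let $k_j=(k'_j-r_j)^+$, where $k_j'$ is an element of the $r_j$-net within distance $r_j$ of $k$. Then
\[
0\le k_j\le k\le k_j+Cr_j,\qquad\text{so that}\qquad |k_{j+1}-k_j|\le\min(k,Cr_j).
\]
Apply Lemma \ref{chernoff}, with $\zeta=\eta/(12(M+1))$, to all the possible differences $k_{j+1}-k_j$, $0\le j\le M$. At level $j$, the probability that $t\le\tau_\delta$ and some difference violates the bound of that lemma is at most
\[
2\exp\big(C\ep^{-q(j+1)/M}+C\log N-c\,\ep^{-1-j/M}\big).
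\]
Since $1+j/M-q(j+1)/M\ge2-q(1+1/M)>0$, this is at most $\exp(-c\sqrt N)$ for large $N$, uniformly in $t$. If $t\le\tau_\delta$ and no violation occurs, summation over $j$ gives
\[
|\mu^N_t(k)-\mu_t(k)|\le(M+1)\zeta\big(3\mu_t(k)+\ep\big)+C\ep^{1+1/M},
\]
and \eqref{rel} follows for large $N$. Fubini's theorem and Markov's inequality bound the measure of the exceptional times. Finally, $\zeta$ depends only on $\eta$ and $n$, so $\delta$ does not depend on $Z$.
\end{proof}

Each link of the chain costs a bias $3\zeta\mu_t(k)$, caused by the control. It is therefore essential that the number of links does not grow with $N$.

The next lemma shows that leaving a neighborhood of $\mu$ has a cost of order one.

\begin{lemma}\label{macro}
For each $\delta>0$ there is $\alpha>0$ with the following properties.
\begin{enumerate}
\item[(i)] The flow of a feedback with $J(v)\le\cV+\alpha$ stays within distance $\delta$ of $\mu_t$.
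\item[(ii)] W.o.p., $\tau_\delta\le T$ implies $\cC^N\ge\alpha N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\psi_j)$ be dense in $C^2(\T)$. For a flow $\pi_t$ of probability measures on $\T\times U$, with first marginals $\nu_t$, put
\begin{gather*}
e_j(\pi)=\sup_t\Big|\nu_t(\psi_j)-\mu_0(\psi_j)-\int_0^t\pi_r\big(\tfrac12\Delta_x\psi_j+b\cdot\nabla\psi_j\big)dr\Big|,\\
I(\pi)=\int_0^T\pi_t(\dH)\,dt+\rr\big((\nu_s(\phi))_s-m\big).
\end{gather*}
We claim that, for some $\alpha$, the inequalities $I\le\alpha$ and $e_j\le\alpha$ for $j\le1/\alpha$ imply $\sup_t\dd(\nu_t,\mu_t)<\delta$. Otherwise take counterexamples with $\alpha\to0$. Along a subsequence, $dt\,\pi_t$ converges weakly and $\nu_t$ converges uniformly in $t$. The functional $I$ passes to the limit, because the time marginal is fixed and $\dH$ is bounded and continuous in $(x,v)$. The limit solves the Fokker--Planck equation of the feedback obtained by disintegration. By Lemma \ref{kernel} and \eqref{exact}, this feedback is optimal. This contradicts Hypothesis \ref{H2}(2).

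The claim gives (i). For (ii), apply it to $\pi_t=\frac1N\sum_i\delta_{X^i_t}\otimes v^i_t$. Here $I=\cC^N/N$, and all moments of $\sqrt Ne_j$ are bounded, by It\^o's formula.
\end{proof}

\section{Expansion of the cost functional with respect to the number of particles}

For a control $v$ of the Gaussian problem put $\cS(v)=\Lambda+|A|^2$. We always have $\cS\le C\ep^{-2}$. For a feedback $v$, let $\varrho^v$ be the solution in Lemma \ref{kernel}(iii) with $j=\rho\,\db(\cdot\,;v)$. The following lemma is deterministic, and we shall apply it path by path.

\begin{lemma}\label{coercive}
For a feedback $v$, let $y=\ep A$ and $\ell=\ep^2\Lambda$; these do not depend on $\ep$.
\begin{enumerate}
\item[(i)] We have $y_s=\int\phi\,\varrho^v_s\,dx$. Moreover $\|\varrho^v\|_\infty\to0$ as $\ell+|y|\to0$.
\item[(ii)] There are $c,r>0$ such that $\ell+\frac12Q(y)\ge c(\ell+|y|^2)$ whenever $|y|\le r$.
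\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\theta\in(0,1]$ and $\rho+\theta\varrho^v\ge\theta\rho$. Then
\[
v'=u+\frac{\theta\rho}{\rho+\theta\varrho^v}(v-u)
\]
is a feedback. Its density is $\rho+\theta\varrho^v$, because this function solves its Fokker--Planck equation. By \eqref{rep} and \eqref{exact},
\begin{equation}\label{theta}
m^{v'}-m=\theta y,\qquad J(v')-\cV=\theta\ell+\rr(\theta y).
\end{equation}
Since $|\varrho^v|\le C\rho$, one fixed small $\theta$ is allowed for all $v$. The first identity gives the formula for $y$. If $\ell+|y|\to0$, the second identity and Lemma \ref{macro}(i) give $\varrho^v\to0$ weakly. The convergence is uniform by Lemma \ref{kernel}(ii).

Assertion (ii) is clear if $\ell\ge(1+\|Q\|)|y|^2$. Otherwise $\ell\le Cr^2$, and by (i) we may take $\theta=1-o(1)$ as $r\to0$. Also $\sup_s|y_s|=o(1)$. Then \eqref{theta}, \eqref{taylor} and Hypothesis \ref{H2}(1) give $\ell+\frac12Q(y)\ge(c-o(1))|y|^2$. Since $\ell\le C|y|^2$, this proves (ii).
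\end{proof}

By scaling and Young's inequality, for every $g\in\HH$,
\begin{equation}\label{coer}
\Lambda+\tfrac12Q(g+A)\ge c\,\cS(v)-C|g|^2\qquad\text{if }\ep|A|\le r .
\end{equation}

We need to remove rare large values of $\cS$. Simply stopping the control does not work, because a large cost-free displacement may be meant to be reversed later.

\begin{lemma}\label{trunc}
Let $\eta\in(0,1)$, and let $v$ be a control, not necessarily satisfying the constraint, with $\E\cS(v)\le C_1$. There are $L\in[\eta^{-1},\eta^{-1}e^{C_1/\eta}]$ and a control $v'$ such that
\[
L\,P(\cS(v)>L)\le\eta,\qquad v'=v\ \text{ on }\{\cS(v)\le L\},\qquad \cS(v')\le L+2 .
\]
\end{lemma}

\begin{proof}
If no $L$ satisfied the first inequality, integration in $L$ would give $\E\cS>C_1$.

For fixed $\ep$ the pairs $(a_t,l_t)$ are bounded. Take a time grid $(t_k)$ so fine that changing a control on one cell changes $\cS$ by at most $1$. Take countably many feedbacks $v^j$, including $u$, whose pairs $(a,l)$ are dense in $L^1(0,T)$ among those of all feedbacks. Let $d_k$ be the infimum over $j$ of $\cS$ for the control equal to $v$ before $t_k$ and to $v^j$ afterwards. Then $d_k$ is known at time $t_k$, and
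\[
d_0=0,\qquad d_k\le\cS(v),\qquad d_{k+1}\le d_k+1 .
\]
At the final time $d_k=\cS(v)$. Let $v'$ follow $v$ until the first $t_k$ with $d_k>L$, if there is one. From then on let it follow the first $v^j$ which gives $\cS<L+2$.
\end{proof}

For the rest of this section $\eta>0$ is small. The constants $c,C$ do not depend on $\eta$, and $o(1)$ refers to $N\to\infty$ with $\eta$ fixed. We choose $\delta\le\eta^4$ so small that Lemma \ref{range} applies and, by \eqref{taylor},
\begin{equation}\label{tay}
|N\rr(\ep Y^N)-\tfrac12Q(Y^N)|\le\eta|Y^N|^2\qquad\text{on }\{\tau_\delta=\infty\}.
\end{equation}

The stochastic integral in $G^N$ has the form $\int M_t\,dB_t$, with $B=(B^1,\dots,B^N)$ and $M_tM_t^*=\mu^N_t(Z_tZ_t^*)$. By H\"older continuity,
$\|M_tM_t^*-\Sigma_t\|_{\rm tr}\le C\dd(\mu^N_t,\mu_t)^{1/2}$.
The initial term in $G^N$ converges in law to $G_0$ and has the same second moment, so the two can be coupled with $L^2$ error $o(1)$. With this coupling and either version of \eqref{couple}, the bound \eqref{PS} yields
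\begin{equation}\label{GG}
\E|G^N-G_T|^2\le C\eta^2+CP(\tau_\delta\le T)+o(1).
\end{equation}

\begin{lemma}[Lower bound]\label{lower}
Consider particle controls for which $N(J^N-\cV)$ is bounded above. There is $L_\eta<\infty$ such that, for large $N$, an extension of the probability space carries a control $v'$ of $(P_\ep)$ with $\cS(v')\le L_\eta$ and
\[
\cJ_\ep(v')+c\,\E|Y^N-Y(v')|^2\le N(J^N-\cV)+C\eta+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a feedback which follows the particles.} Choose $v_t\in\mathcal Y$ such that
\[
|a^N_t-(1+\eta)a_t|\le\eta,\qquad(1+\eta)l_t\le l^N_t+\eta
\]
whenever this is possible, and put $v_t=u(t,\cdot)$ otherwise. Let $\cE$ be the event that $\tau_\delta=\infty$, $\ep|G^N|\le\delta$, and the conclusion of Lemma \ref{range} holds. The last two conditions hold w.o.p. On $\cE$ the exceptional times contribute $O(N^{-3/2})$ to $A^N$, so that
\begin{equation}\label{shadow}
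\Lambda\le\Lambda^N+C\eta,\qquad|Y^N-G^N-A|\le C\eta(1+|A|).
\end{equation}
In particular $\ep|A|\le C\delta+o(1)\le r$. By \eqref{exactN}, \eqref{tay} and \eqref{coer}, on $\cE$,
\begin{equation}\label{low}
\begin{split}
\cC^N&\ge\Lambda+\tfrac12Q(G^N+A)-C\eta\big(1+|A|^2+|G^N|^2\big)\\
&\ge c\,\cS(v)-C\big(1+|G^N|^2\big).
\end{split}
\end{equation}

\emph{Step 2: a priori bounds.} Outside $\cE$ we have $\cC^N\ge\alpha N$ w.o.p., by Lemma \ref{macro}. We always have $\cS(v)+|Y^N|^2+|\cC^N|\le CN$. Since $\E\cC^N\le C$, it follows that
\begin{equation}\label{apriori}
\E[\cS(v)1_\cE]\le C,\qquad P(\cE^c)\le C_\eta/N,\qquad \E\cS(v)\le C_\eta .
\end{equation}
Using the same pathwise estimates for one fixed small value of $\eta$, we also get
\begin{equation}\label{pathwise}
\cC^N\ge c|Y^N|^2-C\big(1+|G^N|^2\big)\quad\text{w.o.p.},
\end{equation}
with constants independent of the present $\eta$. Construct $(G_0,W)$ from the particles by the first formula of \eqref{couple}. Then \eqref{GG} gives $\|G^N-G_T\|_{L^2}\le C\eta+o(1)$.

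\emph{Step 3: truncation.} Let $L$ and $v'$ be given by Lemma \ref{trunc} with $C_1=C_\eta$. For large $N$, $v'$ satisfies the constraint of $(P_\ep)$. Put $\cE'=\cE\cap\{\cS(v)\le L\}$. Then $LP(\cE'^c)\le\eta+o(1)$ and $P(\cE'^c)\le\eta^2+o(1)$. Hence
\[
\E\big[(L+|G_T|^2+|G^N|^2)1_{\cE'^c}\big]\le C\eta+o(1).
\]
On $\cE'$ we have $v'=v$. Therefore \eqref{shadow}, the first line of \eqref{low}, and \eqref{apriori} give
\begin{align*}
\cJ_\ep(v')&\le\E[\cC^N1_{\cE'}]+C\eta+o(1),\\
\E|Y^N-Y(v')|^2&\le2\,\E[|Y^N|^21_{\cE'^c}]+C\eta+o(1).
\end{align*}
By \eqref{pathwise}, $c\,\E[|Y^N|^21_{\cE'^c}]\le\E[\cC^N1_{\cE'^c}]+C\eta+o(1)$. These three inequalities and \eqref{exactN} prove the lemma.
\end{proof}

For the opposite bound, observe that $c(\ep)\le\frac12\E Q(G_T)$, by taking $v=u$. By \eqref{coer}, for small $\ep$ the value $c(\ep)$ is bounded below, and an $\eta$-optimal control satisfies $\E\cS\le C$. Apply Lemma \ref{trunc} to such a control. On $\{\cS>L\}$ the old cost is at least $-C|G_T|^2$, and the new cost is at most $C(L+|G_T|^2)$. We obtain a control $v$ with
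\begin{equation}\label{good}
\cS(v)\le L_\eta,\qquad\E\cS(v)\le C,\qquad\cJ_\ep(v)\le c(\ep)+C\eta .
\end{equation}

\begin{lemma}[Upper bound]\label{upper}
$N(\cV^N-\cV)\le c(\ep)+C\eta+o(1)$.
\end{lemma}

\begin{proof}
Let $v$ satisfy \eqref{good}. We make the particles follow it.

\emph{Step 1: auxiliary observables.} Choose a smooth $\psi:\T\to\R^k$ such that $|\nu(\psi)-\nu'(\psi)|\le1$ implies $\dd(\nu,\nu')\le\delta/2$. Choose a grid $0=s_0<s_1<\dots$ of $[0,T]$ whose mesh, multiplied by $\sup(\frac12|\Delta_x\psi|+\kappa|\nabla\psi|)$, is at most $1/4$. Define $Z'$ like $Z$, with $\psi$ and $\sum_j\delta_{s_j}$ in place of $\phi$ and $\lambda$. Let $\hat a_t$ and $\hat a^N_t$ be defined with $\hat Z=(Z,Z')$. Lemma \ref{range} applies to $\hat Z$ with the same $\delta$.

\emph{Step 2: the particle control.} Couple the initial points with $G_0$ as above, and define $B$ from $W$ by the second formula of \eqref{couple}. At time $t$, choose $(v^1_t,\dots,v^N_t)\in\bar U^N$ to minimize the defect
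\[
\vartheta_t=|\hat a_t-(1+\eta)\hat a^N_t|+\big((1+\eta)l^N_t-l_t\big)^+ .
\]
To make this construction well posed, we compute both the minimizer and $O_t$ from the positions at the last point $\lfloor t\rfloor$ of a second time grid. The state equations can then be solved cell by cell.

This delay is harmless. For any bounded Borel $k$ with values in a separable Banach space,
\[
\E\int_0^T|k(t,X^i_t)-k(t,X^i_{\lfloor t\rfloor})|\,dt\to0
\]
as the mesh tends to zero, uniformly over the controls. Indeed, this is clear for continuous $k$, and the general case follows by approximation in $L^1$, since the densities are bounded. Apply this to $Z$, and to $\hat Z\db$ and $\dH$ regarded as continuous functions on $U$. For fixed $N$, choose the mesh so that these expectations are at most $e^{-N}$. Then \eqref{GG} remains valid. Moreover, w.o.p.\ the time integral of the actual defect exceeds that of the minimal defect by at most $1/N$.

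The second inclusion in \eqref{incl} bounds the minimal defect by $2\eta$, and the defect is always $O(N)$. Hence, for the actual defect and large $N$,
\begin{equation}\label{defect}
\int_0^{\tau_\delta\wedge T}\vartheta_t\,dt\le C\eta\quad\text{w.o.p.}
\end{equation}

\emph{Step 3: the particles stay near $\mu$.} Suppose that $\tau_\delta\le T$, and let $s_j$ be the last grid point with $s_j\le\tau_\delta$. The $s_j$-component of $Z'_t$ vanishes for $t\ge s_j$. By \eqref{exactN} and the formula in Lemma \ref{coercive}(i), both for $\psi$, and by \eqref{defect},
\[
\Big|\mu^N_{s_j}(\psi)-\mu_{s_j}(\psi)-\frac1{1+\eta}\int\psi\,\varrho^v_{s_j}\,dx\Big|\le N^{-1/4}\quad\text{w.o.p.}
\]
Since $\cS(v)\le L_\eta$, Lemma \ref{coercive}(i) gives $\|\varrho^v\|_\infty=o(1)$, uniformly over the paths. Between $s_j$ and $\tau_\delta$, the drift of $\mu^N_t(\psi)-\mu_t(\psi)$ contributes at most $1/2$, and its martingale part contributes at most $N^{-1/4}$ w.o.p. So $\dd(\mu^N_{\tau_\delta},\mu_{\tau_\delta})\le\delta/2$ for large $N$, which is impossible. Thus $\tau_\delta=\infty$ w.o.p.

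\emph{Step 4: the cost.} By \eqref{defect}, w.o.p.\ we have $\Lambda^N\le\Lambda+C\eta$ and $|A^N-A|\le C\eta(1+|A|)$. With \eqref{tay} this gives
\[
\cC^N\le\Lambda+\tfrac12Q(G^N+A)+C\eta\big(1+|A|^2+|G^N|^2\big)\quad\text{w.o.p.}
\]
Take expectations, and use $|\cC^N|\le CN$, \eqref{GG} and \eqref{good}.
\end{proof}

\section{The proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main1}]
We saw before Lemma \ref{upper} that $c(\ep)$ is bounded. That lemma gives $N(\cV^N-\cV)\le c(\ep)+o(1)$, since $\eta$ is arbitrary. Lemma \ref{lower} therefore applies to any asymptotically optimal sequence, and
\[
c(\ep)\le\cJ_\ep(v')+c\,\E|Y^N-Y(v')|^2\le N(\cV^N-\cV)+C\eta+o(1)\le c(\ep)+C\eta+o(1).
\]
Since also $\cJ_\ep(v')\ge c(\ep)$, all the assertions follow when $\eta=\eta_N$ tends to zero slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
(i) We transfer controls between $(P_\ep)$ and $(P_0)$. Put
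\[
e_t=\sup_{|g|\le M}\big|\mathcal H_\ep(t,g)-\tfrac12|R_t^*g|^2\big|,
\]
where $M=M(\ep)\to\infty$ so slowly that $\int_0^Te_t\,dt\to0$.

Let $v$ be a control of $(P_\ep)$ with $\cS(v)\le L$, for a fixed $L$. Split the pair \eqref{al} into the contribution $(a'_t,l'_t)$ of $S_t$ and the contribution $(a''_t,l''_t)$ of its complement. Hypothesis \ref{H3}(1) extends to $\bar U$ by convexity. So the projection of $a'_t$ on $K_t$ is within $C\ep l'_t$ of $a'_t$. Next, $-\langle g,a''_t\rangle-l''_t\le\mathcal H_\ep(t,g)$. By the minimax theorem,
\[
\min_w\big[\tfrac12|w|^2+M|a''_t-R_tw|\big]=\max_{|g|\le M}\big[-\langle g,a''_t\rangle-\tfrac12|R_t^*g|^2\big]\le l''_t+e_t .
\]
The unique minimizer and the projection define a control of $(P_0)$ with $\frac12\int|w_t|^2dt\le\Lambda+o(1)$. Its state differs from $Y(v)$ by at most $C\ep L+(L+o(1))/M$. Applying this to \eqref{good}, we obtain $\liminf_{\ep\to0}c(\ep)\ge c_0$.

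Conversely, consider a bounded control $(w,a)$ of $(P_0)$ with $a_t\in M_0\cA^0_t$ for a constant $M_0$. Such controls are dense: truncate $w$, and project $a_t$ on the sets $M_0\cA_t^0$, which increase to a dense subset of $K_t$. If $v_t$ represents $a_t/M_0$ in $\cA_t^0$, then $u+\ep M_0(v_t-u)$ produces $a_t$ on $S_t$ at zero cost, once $\ep M_0\le1$. On the complement of $S_t$, minimizing over the attainable pairs gives
\[
\min_{(a'',l'')}\big[l''+M|a''-R_tw_t|\big]=\max_{|g|\le M}\big[-\langle g,R_tw_t\rangle-\mathcal H_\ep(t,g)\big]\le\tfrac12|w_t|^2+e_t .
\]
This defines a control of $(P_\ep)$ with $\Lambda\le\frac12\int|w_t|^2dt+o(1)$, whose state differs from that of $(w,a)$ by $o(1)$, uniformly over the paths. Hence $c(\ep)\to c_0$, and (i) follows from Theorem \ref{main1}.

(ii) The last construction, applied to deterministic controls, and Lemma \ref{coercive}(ii) show that
\begin{equation}\label{coer0}
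\int_0^T|w_t|^2dt+Q(A)\ge c|A|^2,\qquad A=\int_0^T(R_tw_t+a_t)\,dt,
\end{equation}
whenever $a_t\in K_t$. Under either assumption of (ii), inequality \eqref{coer0} also holds for the difference of two controls.

Let $(\bar w,\bar a)$ and $\bar Y$ be the conditional expectations, given $(G_0,W)$, of a control and of its state. The future increments of $W$ are independent of the past, and $K_t$ is closed and convex. Hence $(\bar w,\bar a)$ is a control adapted to $(G_0,W)$, with state $\bar Y$. By orthogonality, the two costs differ by
\begin{equation}\label{orth}
\frac12\E\Big[\int_0^T|w_t-\bar w_t|^2dt+Q(Y-\bar Y)\Big]\ge\frac c2\,\E|Y-\bar Y|^2 .
\end{equation}
Thus $Y-\bar Y\to0$ in $L^2$ along a minimizing sequence, and all the $\bar Y$ can be realized on the canonical space of $(G_0,W)$. There the parallelogram identity and \eqref{coer0} show that the states of a minimizing sequence form a Cauchy sequence. Interlacing two sequences shows that the limit $Y^*$ is unique.

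Now take an asymptotically optimal sequence of particle controls. By Lemma \ref{lower} and the first transfer in (i), with $\eta\to0$ slowly, $Y^N$ is within $o(1)$ in $L^2$ of the states of a minimizing sequence of $(P_0)$. This proves (ii).

(iii) If the $K_t$ are subspaces, the orthogonal projection on the first Wiener chaos of $(G_0,W)$ also maps controls to controls, and \eqref{orth} holds for it. So $Y^*$ belongs to the first chaos, and it is centered Gaussian.

Let $(\mathbf e_k)$ be an orthonormal basis of eigenvectors of $\Gamma$, and write $G_0=\sum_k\chi_k\Gamma^{1/2}\mathbf e_k$ with standard normal $\chi_k$, and $W^k=\langle W,\mathbf e_k\rangle$. A control in the first chaos has the form
\[
(w,a)_t=\sum_k\chi_k\,(w,a)^k_t+\sum_k\int_0^t(w,a)^k_{t,s}\,dW^k_s ,
\]
with deterministic coefficients whose $a$-components lie in $K_t$. By the It\^o isometry, its cost splits into separate deterministic problems, one for each $k$ and one for each $(k,s)$. Their infima are $\frac12Q_0(\Gamma^{1/2}\mathbf e_k)$ and $\frac12Q_s(\Sigma_s^{1/2}\mathbf e_k)$. By \eqref{coer0} and linearity, the $Q_s$ are uniformly bounded quadratic forms. The sum of the infima is approached by taking finitely many $k$, and choosing the coefficients measurably in $s$ from a large finite part of a countable dense set of controls. This is the stated formula.
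\end{proof}

\begin{remark}[Example \ref{ex}]
Here $\HH=\R$, $Q(y)=2y^2$ and $Z_t(x)=-e^{-(T-t)/2}\sin x$. By \eqref{rep},
\[
\E\cos X_T=\E\int_0^Te^{-(T-t)/2}v_t\sin^2X_t\,dt .
\]
So $u\equiv0$ is the only optimal control, and Hypothesis \ref{H2} holds. The control is totally singular, $K_t=[0,\infty)$, and $G_T$ has variance $1/2$. In $(P_0)$ we have $Y\ge G_T$, hence $Y^2\ge(G_T^+)^2$. The controls $a_t=\theta^{-1}(G_{T-\theta})^-1_{[T-\theta,T]}(t)$ attain this bound in the limit $\theta\downarrow0$. Theorem \ref{main2} gives $N\cV^N\to\E(G_T^+)^2=1/4$ and $Y^*=G_T^+$.

If the cost is replaced by $\int_0^T(\E\cos X_t)^2dt$, the same theorem gives
\[
\lim_{N\to\infty}N\cV^N=\inf\E\int_0^TY_t^2\,dt,\qquad dY_t=-\tfrac12Y_t\,dt+2^{-1/2}dW_t+dA_t .
\]
Here $W$ is a scalar Brownian motion, $Y_0$ is centered normal with variance $1/2$, and $A$ is adapted, absolutely continuous and nondecreasing, with unbounded rate. This is a monotone follower problem for an Ornstein--Uhlenbeck process.
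\end{remark}

\begin{remark}[The fluctuations can disappear]
On the circle, take $\mu_0$ uniform, $b=v\in\{-1,0,1\}$, and $J=\int_0^T\|P_{X_t}-\mu_0\|^2_{H^{-3}}dt$. Then $u\equiv0$ is totally singular, all the hypotheses hold, and $K_t$ is the closed span of the vectors $Z_t(x)$. Since $t\mapsto Z_t(x)$ is continuous in $\HH$, the nonnegative form $Q_t$ vanishes on $K_t$ for $t<T$. The range of $\Sigma_t$ lies in $K_t$, and the range of $\Gamma$ lies in $K_0$. Therefore $c_0=0$ and $Y^*=0$. So $\cV^N=o(1/N)$, whereas using $u$ for every particle costs a positive multiple of $1/N$.
\end{remark}

\begin{remark}[The coefficient can oscillate]\label{noconv}
Keep $\mu_0$ and the terminal cost of Example \ref{ex}, but take $b=v$, $h=v^2$ and $U=\{0\}\cup\{\pm2^{-k^2}:k\ge1\}$. Hypotheses \ref{H1} and \ref{H2} hold, with $u\equiv0$ and $\dH=v^2$. Along $\ep=2^{-k^2-k}$, every ratio $|v|/\ep$ is at most $2^{-k-1}$ or at least $2^k$. So $\mathcal H_\ep\to0$ on bounded sets, with $S=\emptyset$, and the proof of Theorem \ref{main2}(i) gives $c(\ep)\to1/2$.

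Along $\ep=2^{-k^2}$, use the feedback $\ep\operatorname{sgn}(\sin x)$ on $[T/2,T]$ when $G_{T/2}>M$, and use $0$ otherwise. On that event it costs $T/2$, and it shifts $Y$ by a negative constant independent of $k$. For large $M$ this gives $\limsup_k c(2^{-k^2})<1/2$. In both cases $\ep^{-2}$ is an integer. By Theorem \ref{main1}, $N(\cV^N-\cV)$ has no limit.
\end{remark}

\end{document}
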